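# Maximum Likelihood Estimation at the Critical Smoothness: Exact Limits for the Empirical Process and the Bias of the Estimate, with Applications

Claude

*Autonomous unpublished manuscript*

## Summary

We consider the functions on $R^d$ whose $k$-th derivative is confined to a convex body, in the critical dimension $d=2k$. For a bounded, almost everywhere continuous density with bounded support, the exact asymptotic size of the empirical process on this class is found. So is the bias, in smooth integrals, of the maximum likelihood estimate on a cube when the true log density is $C^k$ and satisfies the constraint strictly.

Applications are given to planar matching with Euclidean cost, to Zolotarev's distance, and to the log-concave estimate in four dimensions.

## Introduction

Crawford [8] considers classes of distributions specified by their graphs, and asks whether the most likely density yields a good estimate of the distribution function. He compares the greatest likelihood on a weak neighborhood with the likelihood at its center. (His Lemma 1 needs a further hypothesis, since it fails for the densities on $[0,1]$ bounded by 2. We do not use it.) We ask exactly how large this excess of likelihood is, and what it does to the estimated distribution.

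In small classes the estimate of the distribution function has the accuracy $n^{-1/2}$ of the empirical one [13], [17]. In large classes the usual risk bounds lose a power of $n$ [5], [15]. For a constraint on $k$-th derivatives, the boundary between the two lies at $d=2k$. There every scale contributes, and the scales compete for the room left by the constraint.

Let $K$ be a convex body of symmetric $k$-tensors. We show that this competition is settled by the least nonnegative concave function $v$ on $K$ satisfying

$$v(H)\ \ge\ \operatorname*{Av}_{|\omega|=1}\ \frac1{-D^2v(H)[\omega^{\otimes k},\omega^{\otimes k}]}\qquad\text{a.e.}$$

Put $a_n=\big(\log n/(k!\,(4\pi)^k n)\big)^{1/2}$. The results are as follows.

1. Let the density $f$ be bounded and a.e. continuous, with bounded support. The supremum of $(P_n-P)g$ over normalized $g$ with $D^kg\in K$ is asymptotic to $a_n\max v\int\sqrt f$ (Theorem 1).
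2. Let $f=e^g$ on the unit cube, with $D^kg$ continuous and bounded away from the boundary of $K$. The error of the M.L.E. in the integral of a smooth $h$, divided by $a_n/\sqrt2$, tends to $\int\sqrt f\,\langle\nabla v(D^kg),D^kh\rangle$ (Theorem 2).
3. The corresponding formula holds, with an explicit constant, for the unrestricted log-concave M.L.E. in $R^4$. Here $h$ must be supported where $-\log f$ is $C^2$ with positive definite Hessian (Theorem 3).

The simplest case of the first result is the matching problem of Ajtai, Komlós and Tusnády [1]. They found the order $\sqrt{n\log n}$ of the shortest matching between two uniform samples in the square. Existence of a limiting constant has been a long-standing question (cf. [20]). Limits are known in dimension at least three [9], and for the squared distance in the plane [2], following the prediction in [6]. Other powers greater than one are related to a nonlinear equation in [3], and a different critical problem is treated in [18]. We know of no earlier proof for the distance itself. Example 1 obtains the constant from an ordinary differential equation.

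For the multivariate log-concave estimate, global risk bounds are known, and so is the fact that it underestimates integrals of convex functions [7], [10], [19]. Theorem 3 gives the local size of this shrinkage in four dimensions.

Several ideas are borrowed. Heat flow is used for matching in [2]. Following a concave function along the heat flow is the device of [4], where that function solves the scalar equation $vv''=-1$. Smoothing supersolutions of a convex equation is as in [14].

## Notation

Throughout, $k\ge1$ is an integer and $d=2k$. Let $\mathbb S$ be the Euclidean space of symmetric $k$-tensors on $R^d$. We write $\omega^k=\omega^{\otimes k}$, and $\operatorname{Av}$ for the average over unit vectors $\omega$. The tensors $\omega^k$ span $\mathbb S$. Put $\sigma=|S^{d-1}|/(2\pi)^d$, so that

$$na_n^2=(\sigma/d)\log n,\qquad\text{and let}\quad b_n=a_n/\sqrt2 .$$

**Condition 1.** $K\subset\mathbb S$ is compact and convex, with nonempty interior.

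Let $\mathcal G$ consist of the $g\in W^{k,\infty}_{loc}(R^d)$ with $D^kg\in K$ a.e. Let $\mathcal G_0$ consist of those whose derivatives of order less than $k$ vanish at the origin.

**Condition 2.** The observations are independent with law $P$. Its density $f$ is bounded, continuous a.e., and zero outside a bounded set.

The empirical measure is $P_n$. For a nonnegative quadratic form $Q$ on $\mathbb S$ put

$$\mathcal H(Q)=\operatorname{Av}\frac1{Q(\omega^k)}=\sup_\gamma\operatorname{Av}\big(2\gamma-\gamma^2Q(\omega^k)\big).$$

Here $\gamma$ ranges over continuous even functions on the sphere. To see the equality, take $\gamma=1/(Q(\omega^k)+\varepsilon)$.

A *supersolution* is a nonnegative concave $w$ on the interior of $K$ with $w\ge\mathcal H(-D^2w)$ a.e., the Hessian being Alexandrov's. The singular part of $-D^2w$ is nonnegative, so an equivalent requirement is that, for every $\gamma$,

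$$L_\gamma w:=w-\operatorname{Av}\big(\gamma^2D^2w[\omega^k,\omega^k]\big)-2\operatorname{Av}\gamma\ \ge0\quad\text{as a distribution.}\tag{1}$$

Take a Poisson process of intensity $nf$, and give its points either unit masses or independent fair signs. Let $\mu$ be the resulting measure, centered and divided by $\sqrt n$. With unit masses we use the first $N$ observations, $N$ being Poisson with mean $n$. Then

$$|\mu(u)-\sqrt n(P_n-P)u|\le n^{-1/2}|N-n|\sup_{\{f>0\}}|u|.\tag{2}$$

Thus the two processes are interchangeable on bounded classes, up to an error with bounded mean. Let $\nu$ be the corresponding centered measure for intensity one on $R^d$.

We quote two results.

**(A)** [21]. Suppose that a Poisson process has mean size $m$, and that a functional $F$ changes by at most $b$ when a point is added. Then $\operatorname{Var}F\le mb^2$, and
$$\Pr\{|F-EF|>x\}\le2\exp\big(-c\min(x^2/(mb^2),\,x/b)\big).$$

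**(B)** [16], [11]. If $u\in W^{k,8}(R^d)$ and $\lambda>0$, there is $u'$ with $\|u'\|_{W^{k,\infty}}\le C\lambda$ and $|\{u'\ne u\}|\le C\lambda^{-8}\|u\|_{W^{k,8}}^8$.

## Main Theorems and Lemmas

Condition 1 is assumed throughout this section.

**Lemma 1.** (i) *There is a least supersolution $v$, which we call the profile of $K$. It is positive and $C^1$ inside $K$, and tends to zero at the boundary.*

(ii) *Given $\varepsilon>0$, there is a smooth $W$ near $K$, with $-D^2W$ positive definite, such that $\mathcal H(-D^2W)<W\le v+\varepsilon$ on $K$.*

(iii) *A concave $w$ which is continuous on $K$, zero on its boundary, and a $C^2$ solution of $w=\mathcal H(-D^2w)$ inside, is equal to $v$.*

*Proof.* Fix $R\ge1+\max_K|H|^2$. Let $t$ be a nonconstant affine function, nonnegative on $K$ and zero at a given boundary point. Put
$$w=A\,t\,(2\max_Kt-t)+\varepsilon(R-|H|^2).$$
Since $\langle\nabla t,\omega^k\rangle\neq0$ a.e., we have $\mathcal H(-D^2w)\to0$ as $A\to\infty$. So $w$ is a supersolution for large $A$, and it is at most $\varepsilon R$ at the given point.

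The minimum of two supersolutions is a supersolution, since $\mathcal H$ is decreasing. By (1), so is a decreasing limit. Hence the infimum $v$ of all supersolutions is one, and it tends to zero at the boundary. It is positive inside because it is concave and $\mathcal H>0$.

Suppose $v$ has two distinct supporting planes at an interior point. They meet $\Gamma=\{(H,y):H\in K,\ 0\le y\le v(H)\}$ in a common face. This face contains an extreme point $(H_1,v(H_1))$ of $\Gamma$ with $v(H_1)>0$. Let $U$ be a closed ball about $H_1$ interior to $K$. Let $v_\varepsilon$ be $v$ mollified at scale $\varepsilon$ by an even kernel positive exactly on the open unit ball, and put $G=(v-v_\varepsilon)/\varepsilon$. For small $\varepsilon$ we have $0\le G\le C_0$ on $U$ and $G(H_1)\ge\kappa>0$, with fixed constants.

At an extreme point a continuous function agrees with its concave envelope. So there is an affine $l\ge0$ on $\Gamma$ with $l\ge C_0+1$ over $\partial U$ and $l(H_1,v(H_1))<\kappa/4$. Fix $0<\delta<\kappa/(4R)$ and put
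$$w=v_\varepsilon+\varepsilon\big[l(H,v_\varepsilon)+\kappa/4+\delta(R-|H|^2)\big].$$
For small $\varepsilon$, $w$ is concave on $U$, $w>v$ on $\partial U$, and $w(H_1)<v(H_1)$. Where $w<v$ we have $G\ge\kappa/8$, and therefore $-\Delta v_\varepsilon\ge c/\varepsilon$. Indeed, the concave functions $Z\mapsto(v(H+\varepsilon Z)-v(H))/\varepsilon$ are precompact on the unit ball, and a limit with vanishing mollified Laplacian is affine.

With $B=\partial_yl$ we have
$$L_\gamma w\ge(1+\varepsilon B)L_\gamma v_\varepsilon+\varepsilon\big[2\delta\operatorname{Av}\gamma^2-C(1+\operatorname{Av}|\gamma|)\big].$$
This is nonnegative if $\operatorname{Av}\gamma^2$ exceeds a fixed $M$. Otherwise, for any $T>0$,
$$\operatorname{Av}\big(2\gamma-\gamma^2Q(\omega^k)\big)\le 1/T+2\big(M\operatorname{Av}1_{\{Q(\omega^k)\le T\}}\big)^{1/2}.$$
The last average tends to zero as $\operatorname{tr}Q\to\infty$, because every limit of $Q/\operatorname{tr}Q$ is positive at almost all $\omega^k$. So $L_\gamma w\ge\min_Uv-o(1)>0$ where $w<v$. Replacing $v$ by $\min(v,w)$ on $U$ now gives a smaller supersolution, a contradiction. This proves (i).

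For (ii), translate so that $0$ is interior to $K$. For $\lambda>1$, $\lambda v(H/\lambda)$ is a supersolution on $\lambda K$. Take $\lambda$ near 1, mollify (which preserves (1)), and add a small multiple of $R-|H|^2$.

In (iii), $w\ge v$ by minimality. If $\max w/W=c>1$, then at the maximum $-D^2w\ge-cD^2W$. This gives $cW=\mathcal H(-D^2w)<W/c$, which is impossible. So $w\le W\le v+\varepsilon$. ∎

We turn to lower bounds. For a cube $I$ of side $L\ge2$ and $H$ interior to $K$, put
$$X(I,H)=\max\{\nu(u):u\in W^{k,\infty}(R^d),\ u=0\text{ off }I,\ H+D^ku\in K\},$$
$$v_-(H)=\liminf_{L\to\infty}\frac{EX(I,H)}{L^d\sqrt{\sigma\log L}}.$$
Both are nonnegative and concave in $H$. Admissible $u$ satisfy $|u|\le CL^k$, so $\operatorname{Var}X\le CL^{2d}$ by (A).

Regard $I$ as a torus. The Fourier coefficients $\hat\nu(\xi)$, $\xi\in(2\pi/L)Z^d$, are orthogonal with variance $L^d$. Let $S$ be a Fourier multiplier whose smooth, even, compactly supported symbol equals 1 on the unit ball. By Schwarz's inequality, for periodic $u$ with mean $\bar u$,
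$$|\nu(Su)|\le\Xi\,\|D^ku\|_{L^2(I)}+|\nu(I)\,\bar u|,\qquad E\Xi^2\le CL^d\log L.\tag{3}$$
For admissible $u$ we have $|u-Su|\le C$. So $\nu(u-Su)$ and $\nu(I)\bar u$ are bounded, uniformly in $u$, by a variable with mean $O(L^d)$. In particular $v_-$ is finite.

**Lemma 2.** *Let $K_0$ be a compact subset of the interior of $K$, and let $\varepsilon>0$. There are $\delta>0$ and, for every cube $I$ of sufficiently large side $\ell$, a variable $\xi_I\ge0$ with $E\xi_I\le C_\varepsilon$, such that the following holds. For every measurable $G:I\to K_0$ with oscillation at most $\delta$, some $u$ vanishing off $I$ satisfies $G+D^ku\in K$ on $I$ and*
$$\nu(u)\ge\sqrt{\sigma\log\ell}\int_I\big(v_-(G)-\varepsilon\big)-\ell^d\xi_I.$$

*Proof.* Let $\vartheta>0$ be small and $2\delta=\vartheta\operatorname{dist}(K_0,\partial K)$. From a fixed finite $\delta$-dense subset of $K_0$ choose $H'$ with $|G-H'|\le2\delta$. Let $u'$ attain $X(I,H')$ and take $u=(1-\vartheta)u'$. Then
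$$G+D^ku=(1-\vartheta)(H'+D^ku')+\vartheta\big(H'+(G-H')/\vartheta\big)\in K.$$
Take $\xi_I=\ell^{-d}\max_{H'}|X(I,H')-EX(I,H')|$, and use the uniform continuity of $v_-$ on $K_0$. ∎

**Lemma 3.** *$v_-$ is a supersolution. Hence $v_-\ge v$.*

*Proof.* Fix $\gamma$, and a point $H$ where $v_-$ has a second order Taylor expansion with Hessian $-Q$. Let $K$ contain the ball of radius $2\delta_0$ about $H$. Fix a small $\eta>0$. Constants below do not depend on $\eta$ or $L$, and $o(1)$ refers to $L\to\infty$.

Put $\Lambda=\sigma\log L$, $\ell=L/\lceil L^\eta\rceil$, $\ell'=\ell\log^2L$ and $L'=L/\log L$. On the torus $I$ define
$$u(x)=\Lambda^{-1/2}L^{-d}\sum_{1/L'\le|\xi|\le1/\ell'}\gamma(\xi/|\xi|)\,|\xi|^{-d}\,\hat\nu(\xi)e^{i\xi\cdot x},\qquad Z=D^ku.$$
The field $Z$ is stationary with mean zero. Comparing sums with integrals,
$$E\nu(u)=L^d\sqrt\Lambda\,\big(\eta\operatorname{Av}\gamma+o(1)\big),\qquad EQ(Z)=\eta\operatorname{Av}\big(\gamma^2Q(\omega^k)\big)+o(1).\tag{4}$$

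Let $U=\sum_{j\le k}L'^{\,j-k}|D^ju|$. The components of $L'^{\,j-k}D^ju$ have variance $O(\eta)$. Their higher cumulants are $o(1)$, since their kernels are uniformly $o(1)$. Thus $EU^8\le C\eta^4+o(1)$. Also $E|\nabla Z|^2\le C/\ell'^2$.

Choose a cutoff at scale $L'$ which vanishes within $L'$ of the complement of $I$ and equals 1 beyond $2L'$. Multiply $u$ by it, apply (B) at scale $L'$ with a small fixed $\lambda$, and multiply by the cutoff again. The result has $k$-th derivative bounded by $\delta_0$. It differs from $u$ on a subset of $I$ of measure at most $C\int_IU^8+o(L^d)$. Mollify it at scale $\ell\log L$ to obtain $\tilde u$. Then $\tilde u$ vanishes off $I$, $|D^k\tilde u|\le\delta_0$, and $D^k\tilde u$ has oscillation $o(1)$ on cubes of side $\ell$. Using $U^2\le1+U^8$ on the exceptional set,
$$\|D^k\tilde u-Z\|_{L^2(I)}^2\le L^d\Theta,\qquad E\Theta\le C\eta^4+o(1).\tag{5}$$

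Since $Su=u$, we have $\tilde u-u=S(\tilde u-u)+(\tilde u-S\tilde u)$. By (3) and (5), $|\nu(\tilde u)-\nu(u)|$ is bounded by a variable with mean $L^d\sqrt\Lambda\,(C\eta^2+o(1))$.

Now apply Lemma 2 to $G=H+D^k\tilde u$ on each subcube of side $\ell$, and add the resulting functions to $\tilde u$. Let $\pi$ be the projection on the ball $|Z|\le\delta_0$. Since $v_-$ is locally Lipschitz, (4) and (5) give
$$\frac{EX(I,H)}{L^d\sqrt\Lambda}\ge\eta\operatorname{Av}\gamma+\sqrt{1-\eta}\;Ev_-(H+\pi Z)-C\eta^2-\varepsilon-o(1).$$
For every $\varepsilon'>0$ and all $Z$,
$$v_-(H+\pi Z)\ge v_-(H)+\langle\nabla v_-(H),Z\rangle-\tfrac12Q(Z)-\varepsilon'|Z|^2-C_{\varepsilon'}|Z|^4.$$
Let $L\to\infty$ and $\varepsilon\to0$. Subtract $v_-(H)$, divide by $\eta$, and let $\eta\to0$ and then $\varepsilon'\to0$. We obtain
$$0\ge\operatorname{Av}\gamma-\tfrac12v_-(H)-\tfrac12\operatorname{Av}\big(\gamma^2Q(\omega^k)\big).$$
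As $\gamma$ is arbitrary, $v_-(H)\ge\mathcal H(Q)$. ∎

**Lemma 4.** *Let $f$ be bounded and a.e. continuous, $O$ a bounded open set, and $G:O\to K_0$ uniformly continuous. Given $0<\theta<1$ and $\varepsilon>0$, there are random $u_n$ vanishing off $O$ such that $G+D^ku_n\in K$ on $O$, $|u_n|\le Cn^{-\theta/2}$, and*
$$\mu(u_n)\ge\sqrt{(1-\theta)n}\;a_n\Big(\int_O\sqrt f\,v(G)-\varepsilon\Big)-O_p(1).$$

*Proof.* Use the grid cubes $I\subset O$ of side $n^{-\theta/d}$ on which $f_I=\inf_If$ exceeds a small fixed number. On each, thin the process to intensity $nf_I$. Dilation by $\lambda=(nf_I)^{1/d}$ gives intensity one on a cube of side $\ell$, with $\log\ell\sim((1-\theta)/d)\log n$.

Apply Lemmas 2 and 3, choosing maximizers measurably, and transform back by $u\mapsto\lambda^{-k}u(\lambda\,\cdot)$. The integral over $I$ acquires the factor $n^{-1/2}\lambda^{d-k}=\sqrt{f_I}$. Sum over $I$. The discarded points are independent of $u_n$, so their centered contribution has variance at most $\sup u_n^2$. ∎

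For the upper bound, call $q$ a *majorant* if it is smooth and positive, $q\ge\sqrt f$, and $q$ is a multiple of $|x|^{-d-1}$ for large $|x|$. Under Condition 2 there are majorants with $\int q$ arbitrarily near $\int\sqrt f$.

Given $W$ as in Lemma 1(ii), choose $\phi\in C_c^\infty(0,\infty)$ so near $e^{-x}$ in $L^2$ that
$$2\int e^{-x}\phi(x)\,dx=1,\qquad 2\int\phi^2\cdot\mathcal H(-D^2W)\le W\ \text{ on }K.\tag{6}$$
Put $\Phi(x)=2\int_x^\infty e^{-y}\phi(y)\,dy$ and $S_t=\Phi(-t\Delta)$. The kernel of $S_t$ is a Schwartz function with integral one and all higher moments zero. So, when $D^kg$ is bounded,
$$|g-S_tg|\le Ct^{k/2},\qquad|D^{k+1}S_tg|\le Ct^{-1/2}.\tag{7}$$

**Lemma 5.** *Assume Condition 2 and let $q$ be a majorant. Let $\tau=\tau_n\to0$ with $\Lambda=\frac\sigma2\log(\tau n^{2/d})\to\infty$. Then*
$$E\sup_{g\in\mathcal G}\Big[\mu(g-S_\tau g)-\sqrt\Lambda\int q\,W(e^{\tau\Delta}D^kg)\Big]_+=o(\sqrt\Lambda).$$

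*Proof.* Put $t_0=n^{-2/d}$. By (7), $\sup_g|\mu(g-S_{t_0}g)|$ has bounded mean. It remains to integrate $J(t)=-\frac d{dt}\mu(S_tg)$ from $t_0$ to $\tau$. Write $H_t=e^{t\Delta}D^kg$, so that $H_t\in K$ and $|\nabla H_t|^2\le C/t$. Write $Q_H=-D^2W(H)$, regarded also as an operator on $\mathbb S$.

*Representation of $J$.* For $H$ near $K$ put $y_H(\omega)=Q_H\omega^k/\langle Q_H\omega^k,\omega^k\rangle$. Then
$$\langle y_H,\omega^k\rangle=1,\qquad\langle Q_H^{-1}y_H,y_H\rangle=1/\langle Q_H\omega^k,\omega^k\rangle.$$
Define the real field $Y(x,H)$, a Schwartz function of $x$, by
$$\hat Y(\xi,H)=2i^k|\xi|^{-k}\,y_H(\xi/|\xi|)\,\phi(t|\xi|^2)\,\hat\mu(\xi).\tag{8}$$
The symbol of $-dS_t/dt$ is $2|\xi|^2e^{-t|\xi|^2}\phi(t|\xi|^2)$. Integration by parts therefore gives, for each fixed $H$,
$$J(t)=\sum_j\int\langle\partial_jH_t(x),\partial_jY(x,H)\rangle\,dx.\tag{9}$$

*Substitution of $H_t(x)$ for $H$.* Fix $H_*\in K$. Write a symmetric $(k+1)$-tensor as $T=(T_j)$ with $T_j\in\mathbb S$. The linear map $T\mapsto(\omega_lT_j-\omega_jT_l)_{l,j}$ has kernel spanned by $\omega^{k+1}$, and so has constant rank. The functional $T\mapsto\sum_j\omega_j\langle T_j,y_H-y_{H_*}\rangle$ vanishes on that kernel. Using the pseudoinverse, we find $r_{lj}=-r_{jl}\in\mathbb S$, smooth in $(\omega,H)$ and of the same parity in $\omega$ as $y_H$, with
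$$\sum_j\omega_j\langle T_j,y_H-y_{H_*}\rangle=\sum_{l,j}\omega_l\langle T_j,r_{lj}\rangle.$$
Define $R_{lj}(x,H)$ by (8) with $r_{lj}$ in place of $y_H$. Then, pointwise,
$$\sum_j\langle T_j,\partial_jY(x,H)-\partial_jY(x,H_*)\rangle=\sum_{l,j}\langle T_j,\partial_lR_{lj}(x,H)\rangle .$$
By antisymmetry, $\sum_{l,j}\int\langle\partial_jH_t,\partial_l[R_{lj}(x,H_t(x))]\rangle\,dx=0$. The chain rule and (9) at $H_*$ now give
$$J(t)\le\sum_j\int\langle\partial_jH_t,(\partial_jY)(x,H_t)\rangle+\int|\nabla H_t|^2R^*,\tag{10}$$
where $R^*(x)=C\sup_{H\in K}|D_HR(x,H)|$ does not depend on $g$.

*Moments.* Put $N(x,H)=t\sum_j\langle Q_H^{-1}\partial_jY,\partial_jY\rangle$ and $\bar N(x,H)=EN(x,H)$. The components of $\sqrt t\,\partial_jY$, of $R_{lj}$, and of their $H$-derivatives have the form
$$t^{-d/4}\int p\big((x-y)/\sqrt t\big)\,\mu(dy),$$
with $p$ in a bounded set of Schwartz functions. A joint cumulant of order $m\ge2$ of such variables is at most
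$$(nt^{d/2})^{1-m/2}\;t^{-d/2}\int\prod_{i\le m}\big|p_i\big((x_i-y)/\sqrt t\big)\big|\,f(y)\,dy,$$
and $nt^{d/2}\ge1$. Hence, for every $A$, their fourth moments are $O((1+|x|)^{-A})$. Likewise
$$|\operatorname{Cov}(N(x,H),N(x',H))|\le C_A\big(1+|x-x'|/\sqrt t\big)^{-d-1}(1+|x|)^{-A}(1+|x'|)^{-A},$$
and the same holds for the $H$-derivatives of $N$.

Put $\tilde N=(N-\bar N)/q$ and $N^*=\sup_H|D_H\tilde N|$. Divide $R^d$ into cubes $I$ of side $M\sqrt t$, with $M$ large and fixed. Sobolev's inequality in the variable $H$ gives, uniformly for $t_0\le t\le\tau$,
$$E\int\frac{(R^*)^4}{q^3}\le C,\qquad E\int\frac{(N^*)^2}{q}\le C,\qquad E\sum_I\sup_H\Big|\int_I\tilde N(x,H)\,dx\Big|\le CM^{-d/2}.\tag{11}$$

The function $\bar N(\cdot,H)$ is the convolution of $f$ with a nonnegative Schwartz kernel at scale $\sqrt t$. By Plancherel's theorem its integral is $2\sigma\mathcal H(Q_H)\int\phi^2$. From (6) and $f\le q^2$,
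$$\bar N(x,H)\le\big(\sigma W(H)+C\sqrt t\big)\,q(x)^2.\tag{12}$$

*Comparison.* Put
$$B(t)=\int qW(H_t),\qquad\mathcal D(t)=\sum_j\int q\,\langle Q_{H_t}\partial_jH_t,\partial_jH_t\rangle.$$
The heat equation gives $B'=\mathcal D+\int W(H_t)\Delta q=\mathcal D+O(1)$. Since $B$ is bounded,
$$\int_{t_0}^\tau\!\int q\,|\nabla H_t|^2\,dx\,dt\le C.\tag{13}$$
Let $\alpha(t)^2=\varepsilon\Lambda+\frac\sigma2\log(t/t_0)$, so that $\alpha'=\sigma/(4t\alpha)$. The first term in (10) is at most $\alpha\mathcal D+(4t\alpha)^{-1}\int N(x,H_t)/q$. By (12),
$$J\le(\alpha B)'+C\Big(\alpha+\frac1{\alpha\sqrt t}\Big)+\frac1{4t\alpha}\int\tilde N(x,H_t)\,dx+\int|\nabla H_t|^2R^*.\tag{14}$$
The first term integrates to at most $\sqrt{(1+\varepsilon)\Lambda}\,B(\tau)$, and the second to $o(\sqrt\Lambda)$.

In the last term use $R^*\le\Lambda^{1/4}q+\Lambda^{-3/4}(R^*)^4/q^3$. By (11), (13) and $|\nabla H_t|^2\le C/t$, its integral is bounded, uniformly in $g$, by a variable with mean $O(\Lambda^{1/4})$.

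In the third term replace $H_t$ on each cube $I$ by its mean. By Poincaré's inequality the space integral changes by at most
$$CM\Big(\int (N^*)^2/q\Big)^{1/2}\Big(t\int q|\nabla H_t|^2\Big)^{1/2}.$$
Use (11), (13) and Schwarz's inequality for $dt/t$. The integral of the third term is then bounded, uniformly in $g$, by a variable with mean at most
$$C(\varepsilon\Lambda)^{-1/2}\big(M^{-d/2}\Lambda+M\sqrt\Lambda\big).$$
Divide by $\sqrt\Lambda$, and let $n\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. ∎

**Lemma 6.** *Let $I$ be a fixed cube and $0<\delta\le1$. There is a variable $\xi$, with $E\xi^2$ bounded independently of $n$ and $\delta$, such that for all smooth $u$*
$$|\mu(u1_I)|\le\xi\,\delta^{-k}\big(\|u\|_{L^2(I)}+\delta^{k+1}\|D^{k+1}u\|_{L^2(I)}\big).$$
*The same holds for $\sqrt n(P_n-P)$.*

*Proof.* The factor multiplying $\xi$ is equivalent to a Hilbert norm. Since $k+1>d/2$, Sobolev's inequality on subcubes of side about $\delta$ shows that point masses have bounded dual norm. Take $\xi$ to be the dual norm of $\mu$, and add variances. ∎

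**Theorem 1.** *Under Conditions 1 and 2,*
$$a_n^{-1}\sup_{g\in\mathcal G_0}(P_n-P)g\ \longrightarrow\ \max_Kv\,\int\sqrt f$$
*in mean and with probability 1. If $P$ is replaced by the empirical measure of a second independent sample of size $n$, the limit is multiplied by $\sqrt2$.*

*Proof.* Take $\tau=(\log n)^{-1/2}$. By (7) and Lemma 6 with $\delta=1$, we have $E\sup_{\mathcal G_0}|\mu(S_\tau g)|=O((\log n)^{1/4})$. In Lemma 5, $\Lambda\sim na_n^2$. Letting $W$ approach $v$ and $\int q$ approach $\int\sqrt f$, we obtain the upper bound in mean.

For the lower bound apply Lemma 4, with $O$ containing the support of $f$, $G$ constantly equal to a maximizer of $v$, and $\theta$ small. Add to $u_n$ a fixed polynomial with $k$-th derivative $G$, and subtract the Taylor polynomial of degree $k-1$ at the origin. These changes cost $O_p(1)$. By (2) we have convergence in probability and in mean. For two samples use signed points of total intensity $2nf$.

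Let $Z_n$ be $n$ times the supremum. The bounded differences inequality gives
$$\Pr\{|Z_n-EZ_n|>\varepsilon\sqrt{n\log n}\}\le2n^{-c\varepsilon^2},$$
which is summable along $n_j=\lceil(1+\eta)^j\rceil$. For $n_j\le n\le n_{j+1}$, $|Z_n-Z_{n_j}|$ is at most the absolute supremum formed from the new observations. This is a submartingale. By the result for $K$ and $-K$, its final mean is at most $C\sqrt{\eta n_j\log n_j}$. Doob's inequality for its exponential, with the bounded differences estimate, shows that it exceeds twice this bound with summable probability. Let $\eta\to0$. ∎

Now let $\Omega$ be the unit cube. Let $\mathcal E$ be the class of probability densities on $\Omega$ whose logarithms are restrictions of members of $\mathcal G$.

**Condition 3.** The true density is $f=e^g$ on $\Omega$, where $g\in C^k(R^d)$ and $D^kg$ takes its values in a compact subset of the interior of $K$.

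**Theorem 2.** (Bias of the Maximum Likelihood Estimate.) *Assume Conditions 1 and 3. With probability 1 an M.L.E. in $\mathcal E$ exists for all large $n$. Let $f_n\in\mathcal E$ have likelihood at least a fixed positive fraction of the maximum. Then, in probability,*
$$b_n^{-1}P_n\log(f_n/f)\to\int\sqrt f\,v(D^kg),$$
*and, for every $h\in C_c^k(R^d)$,*
$$b_n^{-1}\int h\,(f_n-f)\to\int\sqrt f\,\big\langle\nabla v(D^kg),D^kh\big\rangle.$$

*Proof.* The M.L.E. maximizes the concave functional $P_ng'-\int_\Omega e^{g'}$ over $g'\in\mathcal G$. The restrictions to $\Omega$ of those $g'$ with $|g'-g|\le1$ there form a compact set in $C(\Omega)$. On this set the functional converges uniformly to a limit maximized only at $g$. By concavity, a maximizer $\hat g$ eventually exists, and $u=\hat g-g\to0$ uniformly on $\Omega$.

Write $\hat f=e^{\hat g}1_\Omega$ and $\rho_n=P_n-\hat f\,dx$. Since $\mathcal G$ is convex,
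$$\rho_n(g'-\hat g)\le0\qquad(g'\in\mathcal G).\tag{15}$$
It follows that $\int\hat f\log(\hat f/f_n)\le P_n\log(\hat f/f_n)=O(1/n)$. By Pinsker's inequality it suffices to treat $\hat f$. Put
$$\Psi(g')=\int\sqrt f\,v(D^kg'),\qquad \mathcal J=\int u(\hat f-f)\ge c\|u\|_{L^2(\Omega)}^2.$$

Apply Lemma 5 to $\hat g$ with $\tau=n^{-1/d}$, so that $\Lambda=nb_n^2$. The bounded fields $e^{\tau\Delta}D^k\hat g$ tend weakly to $D^kg$ on $\Omega$. Bounding $W$ by its tangent plane at $D^kg$, we get
$$\limsup\int\sqrt f\,W(e^{\tau\Delta}D^k\hat g)\le\int\sqrt f\,W(D^kg).$$
For the fixed function $g$ we have $(P_n-P)(g-S_\tau g)=O_p(n^{-1/2})$. By (7) and Lemma 6 with $\delta=\sqrt\tau$,
$$|(P_n-P)S_\tau u|\le O_p(n^{-1/4})\|u\|_{L^2(\Omega)}+O_p(n^{-1/2})\le \mathcal J/2+O_p(n^{-1/2}).$$
Letting $W$ approach $v$ and $\int q$ approach $\int\sqrt f$, we conclude that
$$\rho_n(u)=(P_n-P)u-\mathcal J\le b_n\Psi(g)-\mathcal J/2+o_p(b_n).\tag{16}$$
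By (15), $\rho_n(u)\ge0$. So $\mathcal J=O_p(b_n)$.

For small fixed $t$ of either sign, apply Lemma 4 on the interior of $\Omega$, with $\theta=1/2$ and $G=D^k(g+th)$. We have $|\int u_n(\hat f-f)|\le Cn^{-1/4}\sqrt{\mathcal J}=o_p(b_n)$. Thus (15), with $g'=g+th+u_n$, yields
$$\rho_n(u)\ge t\rho_n(h)+b_n\Psi(g+th)-o_p(b_n).\tag{17}$$

For $t=0$, (16) and (17) give $\mathcal J=o_p(b_n)$ and $\rho_n(u)/b_n\to\Psi(g)$. Since $0\le P_nu-\rho_n(u)\le \mathcal J$, the first assertion follows. For $t\ne0$ they give
$$t\rho_n(h)/b_n\le\Psi(g)-\Psi(g+th)+o_p(1).$$
Let $t\to0$ from both sides, using $v\in C^1$. The second assertion follows because $\int h(\hat f-f)=-\rho_n(h)+O_p(n^{-1/2})$. ∎

**Corollary to Theorem 2.** *Let $F_n$ and $F$ be the distribution functions of $f_n$ and $f$. Unless $D^kg(x)$ maximizes $v$ for every $x\in\Omega$, there is $c>0$ such that*
$$\Pr\big\{\sup|F_n-F|\ge c\sqrt{\log n/n}\big\}\to1.$$

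*Proof.* Let $H_*$ maximize $v$. Take $h\in C_c^\infty$ with $D^kh$ uniformly near $H_*-D^kg$ on $\Omega$. By concavity the limit in Theorem 2 is positive. Integration by parts gives $|\int h(f_n-f)|\le C_h\sup|F_n-F|$. ∎

## Examples

**Example 1.** (cf. [1]). Let $k=1$ and $d=2$. Then $\mathcal H(Q)=(\det Q)^{-1/2}$, so the equation in Lemma 1(iii) is
$$\det D^2v=v^{-2}.$$
Take $K$ to be the unit disc.

*Computation of the profile.* The equation
$$V(r)=1-\int_0^r\Big(\int_0^x\frac{2y\,dy}{V(y)^2}\Big)^{1/2}dx$$
has a unique local solution, by contraction. The solution continues while it stays positive, and $V\le1-r^2/2$. So it reaches zero at some $r_0\le\sqrt2$. It satisfies
$$V'V''=r/V^2,\qquad V(0)=1,\qquad V'(0)=0,\qquad V''(0)=-1.$$
By Lemma 1(iii), $v(H)=V(r_0|H|)/r_0$.

*The matching constant.* Let $X_i,Y_i$ be independent with a planar density satisfying Condition 2. Theorem 1 and Kantorovich's duality give, in mean and with probability 1,
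$$\frac1{\sqrt{n\log n}}\ \min_\pi\sum_{i=1}^n|X_i-Y_{\pi(i)}|\ \longrightarrow\ \frac1{r_0\sqrt{2\pi}}\int\sqrt f .$$
A numerical evaluation, which is not part of the proof, gives $r_0\approx1.17$. The constant for the unit square is then about $0.34$; compare the simulations in [12]. Theorem 2 gives, in terms of the same $V$, the bias of the M.L.E. among densities on the square with 1-Lipschitz logarithm.

**Example 2.** Let $k=2$, $d=4$ and $K=\{H:-I\le H\le I\}$. Zolotarev's distance $\zeta_2$ between two laws with equal means is the supremum of the difference of their integrals over $\mathcal G$. Assume Condition 2, and translate the sample so that it has the true mean. This changes integrals over $\mathcal G_0$ by $O_p(n^{-1/2})$. So the distance of the translated empirical law from $P$, multiplied by $(32\pi^2n/\log n)^{1/2}$, tends in probability to $\max v\int\sqrt f$.

**Example 3.** (cf. [10], [19]). Let $k=2$ and $d=4$, and consider all log-concave densities. The constraint is now a cone, so Condition 1 fails. We first bound the curvature by $m$, and then remove the bound. All points have unit mass in this example. We write $A:B=\operatorname{tr}AB$, and $A^\circ$ for the trace-free part of $A$.

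*Computation of the profile.* Let $v_m$ be the profile of $K_m=\{0\le H\le mI\}$. A function on $R^4$ homogeneous of degree $-4$ satisfies $\operatorname{Av}F(A\omega)=|\det A|^{-1}\operatorname{Av}F(\omega)$. For $w=c(\det H)^{1/4}$ we have
$$-D^2w[\omega^2,\omega^2]=\tfrac3{16}\,w\,(\omega^TH^{-1}\omega)^2.$$
So $w$ is a supersolution exactly when $c\ge4/\sqrt3$.

Restrictions of supersolutions are supersolutions. Hence the $v_m$ increase to a finite limit $v$, which is a supersolution by (1). The transformation $w\mapsto|\det A|^{-1/2}w(AHA^T)$ preserves supersolutions, and each set $AK_mA^T$ lies in some $K_{m'}$. Thus $v$ is invariant under these transformations, and
$$v(H)=\lim v_m(H)=\tfrac4{\sqrt3}(\det H)^{1/4}.\tag{18}$$

*Removal of the bound.* Lemma 5 does not apply to unbounded Hessians, and we replace it by an induction on the scale.

Fix a smooth radial $\kappa$ supported in the unit ball, with $\int\kappa=1$ and $\int|x|^2\kappa=0$. Put $\kappa_\ell(x)=\ell^{-4}\kappa(x/\ell)$. For positive definite $M$ with determinant one, put $\kappa_{\ell,M}(x)=\kappa_\ell(M^{-1/2}x)$. A *weight of radius $r$* is a $C^3$ function $\chi\ge0$, supported in the ball $B(0,r)$, with $|D^j\chi|\le r^{-j}$ for $j\le3$.

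For $\ell=e^s$ and $r=r(\ell)=\ell s^{100}$, define
$$X(\ell,\beta)=r^{-4}\sup\Big\{\nu\big(\chi(\psi*\kappa_\ell-\psi)\big)-\beta\int\chi\,\Delta\psi\Big\}.$$
The supremum is over weights $\chi$ of radius $r$ and convex $r$-Lipschitz $\psi$. One point changes $X$ by at most $C\ell r^{-3}$. So, by (A), for large $s$ and $x\ge1$,
$$\Pr\{|X-EX|>xs^{-20}\}\le e^{-xs^2}.\tag{19}$$

Any convex $\psi$, after subtraction of an affine function, has Lipschitz constant at most
$$Cr^{-3}\,\Delta\psi\big(B(0,4r)\big)\tag{20}$$
on $B(0,3r)$. This follows from Poincaré's inequality, $|D^2\psi|\le\Delta\psi$, and the interior gradient estimate for convex functions. It can be extended convexly from that ball with the same constant. By homogeneity, $X$ therefore controls all convex functions.

**Lemma 7.** *Let $\beta(s)$ be the least $\beta\ge\sqrt{\sigma s/3}$ for which $EX(e^s,\beta)\le\beta s^{-10}$. Then $\beta(s)^2\sim\sigma s/3$.*

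*Proof.* Since $EX\le C\ell r$, the function $\beta(s)$ is locally bounded. Fix a small $\varepsilon>0$ and let $s$ be large. Put
$$L=e^s,\qquad R=r(L),\qquad L'=Ls^{70},\qquad T=s^{1/20}.$$
Let $\ell_0=Le^{-T}$ and $\ell_{j+1}=r(\ell_j)/10$, for $j<J=\lceil\log^2s\rceil$. Then $\log(\ell_J/\ell_0)=o(T)$. Put $\beta=\max_j\beta(\log\ell_j)$. We shall show that
$$\beta(s)\le\beta':=\beta+C\beta s^{-5}+(1+C\varepsilon)\frac{\sigma T}{6\beta}.\tag{21}$$
Call an error *negligible* if it is $O(\beta s^{-20}R^4)$.

*(a) A matrix inequality.* Let $\mathcal M$ be an $s^{-10}$-dense subset of $\{M=M^T:\det M=1,\ |M-I|\le s^{-1/4}\}$, containing $I$ and having at most $s^C$ elements. For $H\ge0$ put
$$\mathcal D(H)=\max_{M\in\mathcal M}(I-M):H\ \in[0,\operatorname{tr}H].$$
Let $B$ be symmetric and trace-free, with $|B|\le as^{-1/4}/2$. The matrix $(1+z)I-B/a$ has determinant one for some $z=(1+o(1))|B|^2/(8a^2)$. Hence
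$$B:H\le a\mathcal D(H)+\Big(\frac{(1+\varepsilon)|B|^2}{8a}+as^{-10}\Big)\operatorname{tr}H.\tag{22}$$

*(b) Kernels.* We have $\operatorname{div}\operatorname{div}(D^2F)^\circ=\frac34\Delta^2F$. Therefore
$$\kappa_L-\kappa_{\ell_j}=\operatorname{div}\operatorname{div}e_j,\qquad e_j=\tfrac43\big(D^2\Delta^{-2}(\kappa_L-\kappa_{\ell_j})\big)^\circ.$$
By Newton's theorem and the moment condition, $e_j$ is supported in $B(0,L)$. It is a sum of $O(T)$ terms $\varrho^{-2}e(x/\varrho)$. Here $\varrho$ runs geometrically from $\ell_j$ to $L$, and the $e$ are supported in the unit ball and bounded in $C^4$.

Put $B_j=e_j*\nu$ and $N_j=|B_j|^2-E|B_j|^2$. By Plancherel's theorem,
$$E|B_j|^2\le\tfrac43\sigma T+C.\tag{23}$$

The moments of $\kappa_1-\kappa_{1,M}$ of order at most two vanish. Integrating one variable at a time, we may write it as a sum of third derivatives of functions supported in a fixed cube, with $C^5$ norms $O(|M-I|)$. Every cubic monomial lies in the ideal generated by the harmonic quadratics; for instance $\xi_1^3=\xi_1(\xi_1^2-\xi_2^2)+\xi_2(\xi_1\xi_2)$. Thus
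$$\kappa_1-\kappa_{1,M}=\operatorname{div}\operatorname{div}e_M,$$
with $e_M$ trace-free, supported in that cube, and $O(s^{-1/4})$ in $C^4$.

*(c) A good event.* The following hold with probability tending to one.

- **(E1)** For every $j$, every $M\in\mathcal M$, and every $z\in (r(\ell_j)/10)Z^4$ with $|z|\le3R$, the process in the coordinates $M^{-1/2}(x-z)$ has $X(\ell_j,\beta)\le2\beta s^{-10}$.
- **(E2)** If $F$ is supported in $B(z,\varrho)$, with $|z|\le3R$ and $\ell_0\le\varrho\le L$, then $|\nu(F)|\le CT\varrho^2\max_{i\le3}\varrho^i\|D^iF\|_\infty$.
- **(E3)** For every $j$, $|N_j*\kappa_{L'}|\le s^{-50}$ on $B(0,2R)$.

For (E1), the changes of coordinates preserve the law of $\nu$, and (19) is applied $e^{O(T)}$ times. For (E2), the normalized supremum on one ball has bounded mean, by the proof of Lemma 6. By (A) it exceeds $T$ with probability at most $e^{-cT^2}$, and $e^{O(T)}$ balls suffice.

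For (E3), $N_j$ has variance $O(T^2)$ and range of dependence $2L$. So $N_j*\kappa_{L'}$ and its scaled derivatives have variance $O(T^2s^{-280})$. Apply Sobolev's and Chebyshev's inequalities on $O(s^{120})$ cubes of side $L'$.

*(d) Choice of a scale.* Work on this event. Take a weight $\chi$ of radius $R$ and a convex $R$-Lipschitz $\psi$, so that $\Delta\psi(B(0,3R))\le CR^4$. Let $p_j\ge0$ be a radial mollifier of radius $\ell_j$. Put
$$m=\int\chi\Delta\psi,\qquad H_j=p_j*(\chi D^2\psi),\qquad\mathcal D_j=\int\mathcal D(H_j).$$
Then $\int\operatorname{tr}H_j=m$ and $0\le\mathcal D_j\le m$. Since $(1+\varepsilon)^{J/2}s^{-5}\to\infty$, there is $j$ with $1\le j<J$ and
$$\mathcal D_{j-1}\le(1+\varepsilon)\mathcal D_{j+1}+s^{-5}m.\tag{24}$$

*(e) Scales below $\ell_j$.* Put $\chi_y=\chi\,p_{j+1}(\cdot-y)$, so that $\int\chi_y\,dy=\chi$. Choose measurably $M(y)\in\mathcal M$ attaining $\mathcal D(H_{j+1}(y))$. Write $r=r(\ell_j)$. In the coordinates of (E1) at the nearest grid point, $\chi_y$ is $Cr^{-4}(\chi(y)+r/R)$ times a weight of radius $r$. By (E1) and (20),
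$$\nu\big(\chi_y(\psi*\kappa_{\ell_j,M(y)}-\psi)\big)\le\beta M(y):H_{j+1}(y)+C\beta s^{-10}\Big(\chi(y)+\frac rR\Big)\frac{\Delta\psi(B(y,5r))}{r^4}.$$
Up to a negligible error, the integral over $|y|\le2R$ is at most
$$\beta(m-\mathcal D_{j+1})+C\beta s^{-10}m.\tag{25}$$

*(f) Scales above $\ell_j$.* It remains to bound $\int\nu\big(\chi_y\,\psi*(\kappa_L-\kappa_{\ell_j,M(y)})\big)\,dy$. By (b) it equals
$$\int D^2\psi(dz):\iint\chi(x)\,p_{j+1}(x-y)\Big[e_j(x-z)+\ell_j^{-2}e_{M(y)}\Big(\frac{x-z}{\ell_j}\Big)\Big]\nu(dx)\,dy.$$
Replacing $\chi(x)$ by $\chi(z)$ changes the inner integral by $O(TL/R)$, by (E2). We obtain $\int(B_j+B'):\chi D^2\psi$, where $B'$ is the trace-free field arising from $e_{M(y)}$.

By (E2), $|B_j|\le CT^2$ and $|B'|\le CTs^{-1/4}\le1$, and both fields have Lipschitz constant $O(T/\ell_j)$. So replacing $\chi D^2\psi$ by $H_{j-1}$ makes a negligible error. Apply (22) with $a=(1-3\varepsilon)\beta$, and then (23). This gives the bound
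$$a\mathcal D_{j-1}+\Big((1+C\varepsilon)\frac{\sigma T}{6\beta}+\beta s^{-10}\Big)m+\frac{1+3\varepsilon}{8a}\int N_j\operatorname{tr}H_{j-1}.\tag{26}$$

*(g) The fluctuation in (26).* On $B(0,3R)$ we have $|N_j|\le CT^4$, and $N_j$ has Lipschitz constant $O(T^3/\ell_j)$. Put $\kappa'=\kappa_{\ell_{j-1}}-\kappa_{L'}$. By the Lipschitz bound and (E3), the last integral in (26) differs negligibly from $\int(N_j*\kappa')\,\chi\Delta\psi$.

Now $\Delta\kappa'=\operatorname{div}\operatorname{div}e'$ for $e'=\frac43(D^2\Delta^{-1}\kappa')^\circ$. This kernel is even, is supported in $B(0,L')$, and has $L^1$ norm $O(T)$. Thus $\kappa'*\Delta\psi$ is the contraction of $e'*D^2\psi$. Commuting $\chi$ with the two convolutions costs $O(T^5(L'/R)R^4)$, which is negligible. Smoothing by $p_{j-1}$ once more, we arrive at
$$\int(N_j*e'):H_{j-1},$$
where $N_j*e'$ is trace-free and $O(T^5)$. Apply (22) with $\varepsilon\beta$ in place of $a$. Up to a negligible error, the last term of (26) is at most
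$$\varepsilon\beta\mathcal D_{j-1}+\big(C_\varepsilon T^{10}\beta^{-3}+\beta s^{-10}\big)m.\tag{27}$$
Here $T^{10}\beta^{-3}=o(T/\beta)$, because $\beta^2\ge cs$.

*(h) Conclusion.* Combine (25), (26) and (27). By (24), the terms containing $\mathcal D$ sum to at most $\beta s^{-5}m$. Hence $X(L,\beta')\le C\beta s^{-20}$ on the good event. By (19), $EX(L,\beta')\le\beta's^{-10}$. Also $\beta'^2\ge\beta^2+\sigma T/3\ge\sigma s/3$. This proves (21).

Squaring, for some $s'\in[s-T,\,s-(1-\varepsilon)T]$ we have
$$\beta(s)^2\le(1+Cs^{-5})\Big(\beta(s')^2+(1+C\varepsilon)\frac\sigma3(s-s')\Big).$$
Iteration down to a large fixed value of $s$ gives $\beta(s)^2\le(1+C\varepsilon)\sigma s/3+C_\varepsilon$. ∎

*Bias of the M.L.E.*

**Theorem 3.** *Let $f=e^{-\varphi}$ be any log-concave density on $R^4$, and let $\hat f$ be the log-concave M.L.E. Let $U$ be an open set on which $\varphi$ is finite and $C^2$, with positive definite Hessian. Then for every $h\in C_c^2(U)$, in probability,*
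$$\sqrt{\frac n{\log n}}\int h\,(\hat f-f)\ \longrightarrow\ -\frac1{8\sqrt3\,\pi}\int_U\sqrt f\,(\det D^2\varphi)^{1/4}\operatorname{tr}\big((D^2\varphi)^{-1}D^2h\big).$$

*Proof.* Write $\hat f=e^{-\hat\varphi}$, $u=\hat\varphi-\varphi$ and $\rho_n=P_n-\hat f\,dx$. We use three known facts.

- $\hat\varphi$ is piecewise affine on the convex hull of the sample, and infinite elsewhere [19].
- $\rho_n(\hat\varphi)=0$, and $\rho_n(\psi)\ge0$ for every convex $\psi$ [10].
- The squared Hellinger distance from $\hat f$ to $f$ is $O_p(n^{-1/4})$, by [7, Theorem 7].

By the last fact and convexity, $u\to0$ locally uniformly on $U$ in probability, with bounded local Lipschitz constants. Its local $L^2$ norms are polynomially small, so by interpolation its local suprema are too. Since $D^2u\ge-C$ locally, the same holds for its gradient. Thus $|u|+|\nabla u|=O_p(n^{-c})$ uniformly on compact subsets of $U$, for a fixed $c>0$.

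By Strassen's theorem, given the sample there are $Y\sim\hat f$ and $X\sim P_n$ with $E(X\mid Y)=Y$. Define the nonnegative matrix-valued measure
$$A_n=E\int_0^1(1-t)\,(X-Y)^{\otimes2}\,\delta_{Y+t(X-Y)}\,dt.$$
Its total mass is $O_p(1)$, and Taylor's formula gives $\rho_n(h)=\int D^2h:dA_n$. Since $\rho_n(\hat\varphi)=0$, the function $\hat\varphi$ almost surely agrees on $[Y,X]$ with its tangent plane at $Y$.

Let $0\le\chi\in C_c^\infty(U)$, and let $V\subset U$ be a compact neighborhood of its support. Put $e_n(V)=\operatorname{tr}A_n(V)+\int_Vu^2$. Applying Taylor's formula to $\chi u$ on these segments,
$$\int\chi D^2\varphi:dA_n=-(P_n-P)(\chi u)+\int\chi u(\hat f-f)+O_p(n^{-c})\,e_n(V).\tag{28}$$
With probability tending to one, the middle term on the right is at most $-c_V\int\chi u^2$.

To bound the first term, suppose for the moment that $\chi$ is supported in a small ball. Let $f_+$ be the supremum of $f$ there, and $H$ the Hessian of $\varphi$ at its center. Put $M=(\det H)^{1/4}H^{-1}$, $\delta=n^{-1/8}$ and $\tilde\kappa=\kappa_{\delta,M}$. Then
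$$-\chi u=\chi(\hat\varphi*\tilde\kappa-\hat\varphi)-\chi(\varphi*\tilde\kappa-\varphi)-\chi(u*\tilde\kappa).\tag{29}$$
The second function is nonrandom and contributes $O_p(n^{-1/2})$. By Lemma 6, the third contributes at most
$$O_p(n^{-1/4})\big(\|\chi u\|_2+\delta\|u\|_{L^2(V)}\big).$$

For the first function, put $s=\log(\delta(nf_+)^{1/4})\sim\frac18\log n$. We claim that
$$E\sup_\psi\Big\{\mu\big(\chi(\psi*\tilde\kappa-\psi)\big)-\beta(s)\sqrt{f_+}\int\chi\,M:D^2\psi\Big\}=o(1),\tag{30}$$
where $\psi$ ranges over convex functions with a fixed Lipschitz bound. By Jensen's inequality the left side does not decrease if the intensity is raised to $nf_+$ by adding independent points. Change coordinates by $M^{-1/2}$, dilate to intensity one, and split $\chi$ into $e^{O(s)}$ bounded multiples of translated weights, with bounded overlap. By (20), the supremum is at most a constant times the largest of the corresponding variables $X(e^s,\beta(s))$. Now (19) and Lemma 7 prove (30).

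We have $\beta(s)/\sqrt n\sim b_n/\sqrt3$ and $M:H/\sqrt3=v(H)$. Also $\int\chi M:D^2\hat\varphi\to\int\chi M:D^2\varphi$, by local uniform convergence. Apply these estimates to the pieces of a general $\chi$ under arbitrarily fine fixed partitions of unity. From (2) and (28)–(30), with a smaller $c$ if necessary,
$$\int\chi D^2\varphi:dA_n+\frac{c_V}2\int\chi u^2\le b_n\int\chi\sqrt f\,v(D^2\varphi)+o_p(b_n)+O_p(n^{-c})\,e_n(V).\tag{31}$$
Begin with $e_n=O_p(1)$ and apply (31) finitely many times on nested compact sets. It follows that $e_n(V)=O_p(b_n)$ for every compact $V\subset U$. So the last term of (31) is $o_p(b_n)$.

Now take $\chi=1$ on the support of $h$, and put $G=\chi(D^2\varphi+tD^2h)$ with $t$ small. Apply Lemma 4 to the body $-K_m$ and the field $-G$ on $\{\chi>\varepsilon\}$, with $\theta=1/2$. The resulting $u_n$ satisfies $D^2u_n\le G$ a.e., and hence along every line. Therefore $\rho_n(u_n)\le\int G:dA_n$. Moreover
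$$\Big|\int u_n(\hat f-f)\Big|=O_p\big(n^{-1/4}\sqrt{b_n}\big)=o_p(b_n).$$
Letting $m\to\infty$ and $\varepsilon\to0$, we obtain from (18)
$$\int\chi D^2\varphi:dA_n+t\rho_n(h)\ge b_n\int\chi\sqrt f\,v(D^2\varphi+tD^2h)-o_p(b_n).$$
Subtract (31), and let $t\to0$ from both sides. Then
$$\rho_n(h)/b_n\to\int\sqrt f\;\nabla v(D^2\varphi):D^2h .$$
Finally, $\nabla v(H)=3^{-1/2}(\det H)^{1/4}H^{-1}$ and $b_n=(8\pi)^{-1}\sqrt{\log n/n}$, while $\int h(\hat f-f)=-\rho_n(h)+O_p(n^{-1/2})$. ∎

**Other examples.** Taking $K$ to be the dual unit ball in Theorem 1 gives the matching constant for any norm on the plane. Taking $K=\{-mI\le H\le-m'I\}$ with $0\le m'<m$ in Theorem 2 gives the bias for log-concave densities on the four-dimensional cube with curvature between two bounds.

We have not treated nonintegral smoothness, or unbounded $K$ other than the cone of Example 3. The limits in Theorems 2 and 3 concern smooth integrals; no pointwise limit of the distribution function is asserted.
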